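# Learning to Optimize with Fewer Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evans and McGough show that, in linear-quadratic problems, an agent who regresses shadow prices on the whole state vector learns locally to optimize. We determine how much of this survives when she drops regressors. We consider stationary problems whose value function is strictly concave in the endogenous stocks, and we keep her transition model correctly specified. The answer depends on the discount factor $\beta$ and on an index $r\in[0,1)$ of the interaction between stocks whose prices are fitted with different regressors. If $\beta+r^2<1$, her lifetime loss at any nondegenerate stationary rest point is at most $\beta/(1-\beta-r^2)$ times the curvature-weighted mean square error of the best feasible fit to the true prices on her own data. This constant is best possible for every such $\beta$ and $r$. If $\beta+r^2\ge1$, no finite constant exists. If $\beta+r^2>1$, there is a two-stock problem in which, after one *true* zero restriction is imposed, real-time least-squares learning converges to the optimal rule with probability zero. Value-function learning obeys no comparable bound, even with one stock.

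JEL Classifications: C61; D83; D84

Key Words: Shadow-Price Learning, Restricted Perceptions, Lower Bounds

## 1 Introduction

Much of the appeal of boundedly rational decision rules lies in how little they ask of the agent. Evans and McGough (2018), henceforth EM, propose a rule that asks very little. The agent regresses shadow prices on the state, forecasts those prices one period ahead, and solves a two-period problem. In linear-quadratic (LQ) environments the optimal rule is locally stable under this procedure, which they call shadow-price learning (SP-learning).

One demanding feature remains: every shadow price is regressed on every state variable. A firm with many stocks and many indicators would shorten these regressions, and different divisions would shorten them differently. EM show that the prices of exogenous states need not be tracked, and their conclusion suggests that an agent who economizes on state variables will approximate optimal behavior. We ask how good this approximation must be.

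We find the exact worst case. Group together the stocks whose prices are fitted with the same regressors, and let $r$ measure the interaction between groups in the value function. With two stocks in different groups, $r$ is the size of the normalized cross partial derivative. Let $\eta^2$ be the weighted mean square error of the best fit that the regressors could give to the true shadow prices on the agent's own data. Under the regularity conditions of Section 3, the supremum over problems and stationary rest points with given $\beta$ and $r$ is

$$
\sup\ \frac{\text{lifetime loss}}{\eta^2}=
\begin{cases}
\dfrac{\beta}{1-\beta-r^2} & \text{if } \beta+r^2<1,\\[2mm]
\infty & \text{if } \beta+r^2\ge 1.
\end{cases}
$$

The lower bound uses only two stocks, one excluded coefficient, and a rest point that is stable under learning.

With a single list of regressors, $r=0$ and the loss per period is at most $\beta\eta^2$. The agent builds today's prices from her own mistaken forecasts, yet this feedback does not amplify the loss. With different lists, the guarantee disappears at modest levels of interaction: at $r=0.2$ when $\beta=0.96$, and at $r=0.1$ when $\beta=0.99$.

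Beyond this frontier, failure does not require misspecification. We construct a problem in which the agent correctly sets one coefficient to zero and, as a result, almost surely fails to learn the optimal rule. This happens even if she starts with optimal beliefs.

Section 2 reviews related work and gives the intuition. Section 3 contains the upper bound (Theorem 1), the matching lower bound (Theorem 2), and the results on true restrictions (Theorems 3 and 4). Section 4 characterizes the patterns of true restrictions that are always safe, among those retaining an intercept and the own stock (Theorem 5), and treats value-function learning (Theorem 6). Section 5 concludes. Proofs are in the Appendix.

## 2 Background and Motivation

### 2.1 Learning with misspecified models

Our rest points are restricted perceptions equilibria in the sense of Evans and Honkapohja (2001, Ch. 13). Guse (2008) studies multivariate forecasting models whose restrictions differ across equations by projecting the actual law of motion, and we use the same device. Esponda and Pouzo (2021) consider an agent who solves her dynamic program exactly but has the wrong transition law. Gabaix (2014) considers one who attends to a sparse version of the state. Our agent has the right transition model, and simplifies only her model of values.

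The closest bounds come from approximate dynamic programming. Tsitsiklis and Van Roy (1997) compare the limit of temporal-difference learning for a *fixed* policy with the best available approximation. We borrow their observation that a one-step forecast does not increase mean squares under the stationary distribution. Yu and Bertsekas (2010) and Scherrer (2010) sharpen such bounds, the latter through oblique projections. Van Roy (2006) lets the policy respond to beliefs, and bounds the loss from state aggregation by a maximum-norm error. Theorem 1 also lets the policy respond. It covers arbitrary and unequal lists of regressors, uses a mean square error, and has an exact constant.

There are also many negative examples. SP-learning is a least-squares relative of dual heuristic programming, whose gradient versions can be unstable (Werbos, 1998; Fairbank and Alonso, 2012). In finite problems, approximate valuation can settle on poor policies (Young and Sutton, 2020). Satpathy (2026) finds instability and cycles under coarse valuation, and separates the loss due to representation from the loss due to learning. Gözel (2026) draws a similar distinction for an actor-critic method in a partially observed LQ problem. Our instability arises under least squares, with full observation and a correctly specified model, and we locate the threshold at which it becomes possible.

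### 2.2 Why a true restriction can do harm

Suppose there are two stocks and an exogenous variable $w$ with autocorrelation $g$. Along the optimal path, an extra unit of stock $j$ today leaves $\Gamma_{ij}$ extra units of stock $i$ tomorrow. Stability of $\Gamma$ is compatible with $\Gamma_{11}>1$, as with a hump-shaped response.

Let the agent overstate the effect of $w$ on the first shadow price. Her mistake enters her revised valuations of both stocks. If both regressions contain $w$, the induced error in the second price is recorded and later offsets the error in the first.

Now exclude $w$ from the second regression, on the correct ground that its true coefficient is zero. The offsetting error is never recorded. Each revision multiplies the original error by $\beta g\Gamma_{11}$, which can exceed one.

## 3 Learning with fewer regressors

### 3.1 The linear-quadratic problem

We write the problem as cost minimization:

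$$
\min\ E\sum_{t\ge0}\beta^t c(x_t,u_t),\qquad x_{t+1}=Ax_t+Bu_t+C\varepsilon_{t+1},
$$

where $c(x,u)=x'Rx+u'Qu+2x'Wu$ and $0<\beta<1$. The shocks are i.i.d. with mean zero and identity covariance. The state $x=(1,w,y)\in\mathbb R^n$ consists of a constant, exogenous variables $w$, and endogenous *stocks* $y\in\mathbb R^k$. A subscript 2 denotes the endogenous block, so $A_{12}=0$ and $B_1=0$. We write $|v|_P^2=v'Pv$.

Call a problem *regular* if it satisfies the following conditions.

1. $Q\succ0$ and $\hat R=R-WQ^{-1}W'\succeq0$.
2. With $\hat A=\sqrt\beta(A-BQ^{-1}W')$, the pair $(\hat A,B)$ is stabilizable, and every eigenvector of $\hat A$ in $\ker\hat R$ has its eigenvalue inside the unit circle.
3. Under the optimal rule, the roots of the state process other than that of the constant are inside the unit circle, and the stationary second-moment matrix is nonsingular.
4. The matrix $\Lambda$ defined below is positive definite.

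The first three are EM's LQ.1–LQ.3 and LQ.RTL. By their Theorems 1 and 2, the Riccati equation has a unique positive semidefinite solution $P^*$, the minimized cost is $x'P^*x$ plus a constant, and the optimal rule is $u=-F^*x$. Completing the square gives, for all $(x,u)$,

$$
c(x,u)+\beta|Ax+Bu|^2_{P^*}=|x|^2_{P^*}+|u+F^*x|^2_\Sigma,\qquad \Sigma=Q+\beta B'P^*B. \tag{1}
$$

Let $H^*$ be the $k\times n$ matrix of endogenous rows of $P^*$, and put

$$
\Lambda=P^*_{22},\qquad \Gamma=(A-BF^*)_{22}.
$$

The true shadow prices of the stocks are $H^*x$. These are EM's prices divided by $-2$.

### 3.2 Restricted shadow-price learning

Given a forecast $p$ of tomorrow's prices, the agent chooses $u$ and revises today's prices $\lambda$ according to

$$
Qu+W'x+\beta B_2'p=0,\qquad \lambda=(Rx+Wu)_2+\beta A_{22}'p. \tag{2}
$$

**Lemma 1** *In a regular problem, let (2) hold and put $e=p-H^*(Ax+Bu)$. Then*

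$$
u+F^*x=-\beta\Sigma^{-1}B_2'e,\qquad \lambda-H^*x=\beta\Gamma'e, \tag{3}
$$

$$
|\lambda-H^*x|^2_{\Lambda^{-1}}+|u+F^*x|^2_\Sigma\le\beta|e|^2_{\Lambda^{-1}}. \tag{4}
$$

A forecast error thus has two consequences, a wrong valuation and a wrong decision, and (4) bounds their sum. An error that is costly today cannot also be passed on in full.

An agent with beliefs $H$ forecasts $p=H(Ax+Bu)$. If $Q+\beta B_2'HB$ is invertible, (2) yields $u=-F(H)x$ and $\lambda=T(H)x$. Put $G(H)=A-BF(H)$. By (3),

$$
F(H)=F^*+\beta\Sigma^{-1}B_2'(H-H^*)G(H),\qquad T(H)=H^*+\beta\Gamma'(H-H^*)G(H). \tag{5}
$$

Call such an $H$ *admissible* if the roots of $G(H)$, other than that of the constant, are inside the unit circle, and the stationary second-moment matrix $M(H)=E_H\,xx'$ is nonsingular.

A *specification* is a list $S_1,\dots,S_k$ of sets of state variables. Price $i$ is regressed by least squares on the variables in $S_i$. Beliefs therefore lie in

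$$
\mathcal V=\{H: H_{ij}=0\text{ whenever }x_j\notin S_i\}.
$$

The specification is *correct* if $H^*\in\mathcal V$. Given second moments $M$, let row $i$ of $\Pi_MX\in\mathcal V$ be the population regression of $(Xx)_i$ on $S_i$. Stylized learning is the differential equation

$$
dH/d\tau=\Pi_{M(H)}T(H)-H,\qquad H\in\mathcal V. \tag{6}
$$

With no exclusions, this is EM's equation. A *restricted perceptions equilibrium* (RPE) is an admissible rest point of (6). It is *E-stable* if every eigenvalue of the Jacobian of (6) has negative real part.

Three quantities enter our results.

**The loss.** Let $L(H)$ be the expected discounted cost in excess of the optimum, with the initial state drawn from the agent's stationary distribution. Summing (1) along her path gives

$$
(1-\beta)L(H)=E_H|u+F^*x|^2_\Sigma. \tag{7}
$$

**The specification error.** This is

$$
\eta(H)^2=\min_{X\in\mathcal V}E_H|Xx-H^*x|^2_{\Lambda^{-1}}.
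$$

The weight $\Lambda^{-1}$ converts squared price errors into units of cost.

**The interaction index.** Put stocks $i$ and $j$ in the same group when $S_i=S_j$. Let $r$ be the infimum of the numbers $\rho\ge0$ for which

$$
(1-\rho)\Delta\preceq\Lambda\preceq(1+\rho)\Delta \tag{8}
$$

for some $\Delta\succ0$ that is block diagonal across groups. Always $r<1$, and $r=0$ if there is one group.

For two stocks in different groups, $r=|\Lambda_{12}|/\sqrt{\Lambda_{11}\Lambda_{22}}$. To see this, scale $\Lambda$ to have unit diagonal. Taking $\Delta=I$ gives one inequality. Evaluating (8) at $(1,1)'$ and $(1,-1)'$ gives the other.

### 3.3 The cost of omitted regressors

Put $K(\beta,r)=\beta/(1-\beta-r^2)$ if $\beta+r^2<1$, and $K(\beta,r)=\infty$ otherwise.

**Theorem 1** *In a regular problem with $\beta+r^2<1$, every RPE satisfies*

$$
L(H)\le K(\beta,r)\,\eta(H)^2.
$$

The bound does not depend on dimension, and the RPE need not be close to $H^*$. If only exogenous variables are excluded, then deleting the excluded entries of $H^*$ gives a bound on $\eta(H)$ in terms of primitives alone.

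Our central result is that the constant cannot be improved for any $\beta$ and $r$.

**Theorem 2 (Sharpness)** *Fix $\beta\in(0,1)$, $r\in[0,1)$ and a real number $K<K(\beta,r)$. There exist*

1. *a regular problem with two stocks, two controls and scalar $w$,*
2. *a specification with index $r$ that excludes one coefficient, and*
3. *an E-stable RPE $H$ satisfying the second-order condition $Q+\beta B_2'HB\succ0$,*

*such that $\eta(H)=1$ and $L(H)>K$. If $r=0$, the specification may instead be taken to have a common list of regressors.*

Rescaling the shocks rescales $L$ and $\eta^2$ together. When $\beta+r^2\ge1$, an arbitrarily small specification error is therefore compatible with an arbitrarily large loss.

**Remark 1** In these examples, $\mathcal V$ contains beliefs with loss at most $\beta/(1-\beta)$. The rest of the loss is due to learning.

**Remark 2** The error $\eta$ must be measured on the agent's own data. If it is measured under the optimal rule, no finite constant works, even with common regressors.

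### 3.4 True restrictions

#### 3.4.1 Stylized learning

Under a correct specification, $H^*$ is itself an RPE. The same frontier determines whether its stability is guaranteed.

**Theorem 3** *Let $\beta\in(0,1)$ and $r\in[0,1)$.*

1. *If $\beta+r^2<1$, then in every regular problem with a correct specification of index $r$, $H^*$ is the only RPE and it is E-stable.*
2. *If $\beta+r^2>1$, there is a regular two-stock problem, with a correct specification of index $r$ excluding one coefficient, for which the Jacobian of (6) at $H^*$ has a positive eigenvalue.*

In case 1, the implicit function theorem also gives an E-stable RPE in all nearby problems, correctly specified or not.

The unstable eigenvalue in case 2 is $\beta g\Gamma_{11}-1$, as Section 2.2 suggests. Ordinary dynamics can make it positive. If $\Gamma$ is the companion matrix of an AR(2) process with roots $0.8$ and $0.5$, and if $\beta=0.96$ and $g=0.9$, then $\beta g\Gamma_{11}\approx1.12$.

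#### 3.4.2 Real-time learning

Now let the agent estimate $A$ as well. Write $F(H,\tilde A)$ and $T(H,\tilde A)$ for the maps obtained when she uses $\tilde A$ in her forecast and in (2). For a $k\times n$ matrix $Z$, let $\Phi_{\mathcal R}(Z)\in\mathcal V$ have $i$-th row $Z_{i,S_i}(\mathcal R_{S_i,S_i})^{-1}$ on $S_i$. Recursive least squares is

$$
\begin{aligned}
u_t&=-F(H_t,A_t)x_t,\qquad \lambda_t=T(H_t,A_t)x_t,\\
\mathcal R_{t+1}&=\mathcal R_t+\gamma_t(x_tx_t'-\mathcal R_t),\\
H_{t+1}&=H_t+\gamma_t\Phi_{\mathcal R_{t+1}}\big((\lambda_t-H_tx_t)x_t'\big),\\
A_{t+1}&=A_t+\gamma_t(x_{t+1}-Bu_t-A_tx_t)x_t'\mathcal R_{t+1}^{-1}.
\end{aligned}\tag{9}
$$

Apart from the exclusions and the dating of the gain, this is EM's system (34) for the prices of the stocks. We take $H_0\in\mathcal V$, $\mathcal R_0\succ0$, and $\gamma_t=\kappa(t+N)^{-\vartheta}\in(0,1)$ with $1/2<\vartheta\le1$. A path on which $F(H_t,A_t)$ is ever undefined is stopped and counted as nonconvergent.

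Put $\theta_t=(\mathcal R_t,H_t,A_t)$ and $\theta^*=(M(H^*),H^*,A)$. By a *projection facility* we mean any nonanticipating rule that resets the estimates only when their update falls outside a fixed neighborhood of $\theta^*$. With no exclusions and a suitable facility, EM's Theorem 4 gives $\theta_t\to\theta^*$ almost surely.

**Theorem 4 (Failure to learn)** *Let $\beta+r^2>1$. Take the problem and specification constructed for part 2 of Theorem 3, with bounded shocks. For every initial condition, including $\theta_0=\theta^*$:*

1. *With or without a projection facility, $\Pr(\theta_t\to\theta^*)=0$.*
2. *Without a projection facility, $\Pr\big(F(H_t,A_t)\to F^*\big)=0$.*

Sampling error in $A_t$ keeps perturbing the unstable coefficient, and the exclusion prevents these perturbations from being corrected.

## 4 Extensions

### 4.1 Safe specifications

The index $r$ depends on the value function, which the agent does not know. We therefore ask which specifications are safe whenever they are correct. Call distinct stocks $i$ and $j$ *linked* if $y_j\in S_i$ and $y_i\in S_j$.

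**Theorem 5** *Fix $\beta\in(0,1)$ and a specification in which each $S_i$ contains the constant and $y_i$. The following are equivalent.*

1. *$H^*$ is E-stable in every regular problem, with any number of controls, for which the specification is correct.*
2. *$S_i=S_j$ whenever $i$ and $j$ are linked.*

Two divisions that each condition on the other's stock must therefore agree on all their remaining regressors if stability is to be guaranteed. A chain of three stocks, with each price fitted to its own and adjacent stocks, fails this test for every $\beta$.

### 4.2 Value-function learning

EM also study an agent who fits the value function to the monomials $x_ix_j$. She minimizes current cost plus discounted expected fitted cost, and regresses the minimum on these monomials. With the full set of regressors, both procedures are locally stable at the optimum.

Let her use only some of the monomials, and define RPE and E-stability as in (6). The analogue of Theorem 1 would imply zero loss whenever the retained monomials span the true value function. This is false.

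**Theorem 6** *For every $\beta\in(0,1)$ there is a regular problem with one stock, one control and Gaussian shocks, and a set of monomials whose span contains the true value function, such that value-function learning has an E-stable RPE with loss greater than $2/(1-\beta)$.*

In the example, the agent overstates the curvature of the value function and holds the stock too tightly. The cost of doing so involves an omitted cross product, which her regression attributes to the square of the stock. This confirms the overstatement. An SP-learner in the same problem has $r=0$, so under any correct specification her only RPE is the optimum.

## 5 Conclusion

In regular LQ problems, the stationary rest points of restricted SP-learning carry a uniform welfare guarantee exactly when $\beta+r^2<1$, and the best constant is $\beta/(1-\beta-r^2)$. A common list of regressors always meets this condition. When $\beta+r^2>1$, even a true restriction can prevent the agent from learning to optimize.

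These are worst-case results, and a particular problem beyond the frontier may be well behaved. We have not shown that an RPE exists under arbitrary misspecification, or that learning converges globally. Theorem 3 also leaves open the stability of correct specifications on the boundary $\beta+r^2=1$.

## Appendix: Proofs

**Notation.** We write $e_1,e_2,\dots$ for the coordinate vectors of $\mathbb R^k$. When $w$ is scalar, $e_w\in\mathbb R^n$ selects it from the state. Beliefs are displayed by columns in the order $(1,w,y)$. A matrix is *stable* if its eigenvalues are inside the unit circle.

**Proof of Lemma 1.** Differentiating (1) in $u$ and in $y$ gives

$$
\begin{aligned}
Qu+W'x+\beta B_2'H^*(Ax+Bu)&=\Sigma(u+F^*x),\\
(Rx+Wu)_2+\beta A_{22}'H^*(Ax+Bu)&=H^*x+F_2^{*\prime}\Sigma(u+F^*x),
\end{aligned}
$$

where $F_2^*$ consists of the endogenous columns of $F^*$. Comparing with (2), and using $\Gamma=A_{22}-B_2F_2^*$, gives (3). These identities are a form of the familiar formula for the difference of two Riccati iterates.

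Next apply (1) with $x=(0,0,y)$ and $u=v-F^*x$. Since $c\ge0$, the vector $z=\Gamma y+B_2v$ satisfies $\beta|z|_\Lambda^2\le|y|_\Lambda^2+|v|_\Sigma^2$. Hence

$$
2\beta e'(\Gamma y+B_2v)-|y|_\Lambda^2-|v|_\Sigma^2\le\beta\big(2e'z-|z|_\Lambda^2\big)\le\beta|e|^2_{\Lambda^{-1}}.
$$

Maximizing the left side over $y$ and $v$ yields, for every $e\in\mathbb R^k$,

$$
|\beta\Gamma'e|^2_{\Lambda^{-1}}+|\beta B_2'e|^2_{\Sigma^{-1}}\le\beta|e|^2_{\Lambda^{-1}}. \tag{10}
$$

Together with (3), this is (4). ∎

Given $M\succ0$, equip the $k\times n$ matrices with the inner product $\langle X,Y\rangle=\operatorname{tr}(X'\Lambda^{-1}YM)$, and let $\mathcal N=\ker\Pi_M$. The first step of the next proof is a version of Wielandt's inequality.

**Lemma 2** *We have $\|\Pi_M\|\le(1-r^2)^{-1/2}$. If $D$ is at distance $\eta$ from $\mathcal V$ and at distance $s$ from $\mathcal N$, then*

$$
(1-r^2)\|D\|^2\le\eta^2+2r\eta s+s^2.
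$$

**Proof.** Let $X\in\mathcal V$ and $Y\in\mathcal N$, and let $\Delta$ satisfy (8) with $\rho<1$. If $S_i=S_j$ then $E(Xx)_i(Yx)_j=0$. Thus $\operatorname{tr}(X'\Delta^{-1}YM)=0$. By (8),

$$
-\rho\Lambda^{-1}\preceq\Lambda^{-1}-\Delta^{-1}\preceq\rho\Lambda^{-1}.
$$

It follows that $|\langle X,Y\rangle|\le\rho\|X\|\|Y\|$, and we may let $\rho\downarrow r$. Consequently $\|X+Y\|^2\ge(1-r^2)\|X\|^2$, which bounds $\|\Pi_M\|$.

For $D\ne0$, let $\alpha,\alpha'\in[0,\pi/2]$ be its angles with $\mathcal V$ and $\mathcal N$. Their sines are $\eta/\|D\|$ and $s/\|D\|$. The triangle inequality for angles gives $\alpha+\alpha'\ge\arccos r$. The expression

$$
\sin^2\alpha+2r\sin\alpha\sin\alpha'+\sin^2\alpha'
$$

increases in each angle, and it equals $1-r^2$ when $\alpha+\alpha'=\arccos r$. ∎

**Proof of Theorem 1.** Use the norm given by $M=M(H)$. Put $D=H-H^*$, $G=G(H)$ and $\ell=(1-\beta)L(H)$. Since $H\in\mathcal V$, the distance from $D$ to $\mathcal V$ is $\eta=\eta(H)$. At an RPE, $T(H)-H\in\mathcal N$, so the distance $s$ from $D$ to $\mathcal N$ is at most $\|T(H)-H^*\|$.

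Stationarity gives $M=GMG'+CC'$, and hence $\|DG\|\le\|D\|$. Take expectations in (4) with $e=DGx$, and use (7) and Lemma 2:

$$
s^2+\ell\le\beta\|D\|^2\le\frac{\beta}{1-r^2}\big(\eta^2+2r\eta s+s^2\big). \tag{11}
$$

Therefore

$$
\ell\le\frac{\beta\eta^2+2\beta r\eta s-(1-\beta-r^2)s^2}{1-r^2}\le\frac{\beta(1-\beta)}{1-\beta-r^2}\,\eta^2,
$$

where the middle expression is maximized at $s=\beta r\eta/(1-\beta-r^2)$. ∎

To construct examples, we choose the value function first and recover the cost, as in the inverse optimality arguments of Boldrin and Montrucchio (1986).

**Lemma 3** *Let $\Lambda,\Sigma\succ0$ and a stable $\Gamma$ be $k\times k$ matrices with*

$$
\beta(\Gamma\Lambda^{-1}\Gamma'+\Sigma^{-1})\prec\Lambda^{-1}. \tag{12}
$$

*Let $0<g<1$ and $\sigma>0$, and let $h$ and $b$ be any $k\times\dim w$ matrices. There is a regular problem with transition*

$$
w_{t+1}=gw_t+\sqrt{1-g^2}\,\varepsilon^w_{t+1},\qquad y_{t+1}=\Gamma y_t+bw_t+u_t+\sigma\varepsilon^y_{t+1},
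$$

*for which $F^*=0$, $H^*=(0,h,\Lambda)$ and $Q+\beta\Lambda=\Sigma$.*

**Proof.** Put $V(w,y)=|y|_\Lambda^2+2y'hw+m|w|^2$ and

$$
c=V(w,y)+|u|_\Sigma^2-\beta V(gw,\Gamma y+bw+u).
$$

By (12), the matrix $\sqrt\beta\,\Lambda^{1/2}[\,\Gamma\Lambda^{-1/2},\ \Sigma^{-1/2}\,]$ has norm less than one. Thus $c$ is positive definite in $(y,u)$ when $w=0$. The number $m$ enters $c$ only through $m(1-\beta g^2)|w|^2$, so $c$ is positive definite in $(w,y,u)$ for large $m$. This gives condition 1.

The rule $u=0$ stabilizes the discounted system. The kernel of $\hat R$ is the direction of the constant, on which $\hat A$ acts as $\sqrt\beta$. This gives condition 2.

By construction, $V$ solves the deterministic Bellman equation with minimizer $u=0$. It is nonnegative because $V(x)=\sum_t\beta^tc(A^tx,0)$. Uniqueness gives $V(x)=x'P^*x$. Conditions 3 and 4 are now immediate. ∎

In the proofs of Theorem 2, part 2 of Theorem 3, and Theorem 4, $w$ is scalar and

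$$
\Lambda=\begin{pmatrix}1&r\\ r&1\end{pmatrix},\qquad v=\begin{pmatrix}1\\ r\end{pmatrix},\qquad S_1=\{1,w,y_1,y_2\},\quad S_2=\{1,y_1,y_2\}.
$$

The index is $r$. Note that $\Lambda^{-1}v=e_1$ and $v'\Lambda^{-1}v=1$.

**Proof of Theorem 2.**

*Step 1: the problem.* For $s\ge0$ put

$$
d=\begin{pmatrix}-s\\ 1\end{pmatrix},\qquad q=d'\Lambda^{-1}d=\frac{1+2rs+s^2}{1-r^2},
$$

$$
\varphi(s)=\beta q-s^2=\frac{\beta+2\beta rs-(1-\beta-r^2)s^2}{1-r^2}.
$$

Then $\sup_{s\ge0}\varphi(s)=(1-\beta)K(\beta,r)$. This includes the case $\beta+r^2=1$, in which $r>0$ and $\varphi$ is linear and increasing. Choose $s$, and then $g<1$ close to one, so that

$$
g(\beta g^2q-s^2)>\max\{0,(1-\beta)K\}.
$$

Define

$$
\Gamma=-\frac{s}{\beta gq}\,\Lambda^{-1}d\,v',\qquad \Sigma^{-1}=g\big(\beta^{-1}\Lambda^{-1}-\Gamma\Lambda^{-1}\Gamma'\big).
$$

The eigenvalues of $\Gamma$ are $0$ and $s^2/(\beta gq)<1$. Since $\Lambda^{-1}dd'\Lambda^{-1}\preceq q\Lambda^{-1}$,

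$$
\beta\Gamma\Lambda^{-1}\Gamma'\preceq\frac{s^2}{\beta g^2q}\Lambda^{-1}\prec\Lambda^{-1}.
$$

Hence $\Sigma\succ0$ and (12) holds. Apply Lemma 3 with $h=-d$, $b=\beta g\Sigma^{-1}d$ and any $\sigma>0$.

*Step 2: the RPE.* Let $H=(0,0,\Lambda)$, so that $D=H-H^*=de_w'$ and $Q+\beta B_2'HB=\Sigma$. By (3), the agent sets $u=-bw$. The stocks then follow $y_{t+1}=\Gamma y_t+\sigma\varepsilon^y_{t+1}$. Thus $H$ is admissible, $G=G(H)=\operatorname{diag}(1,g,\Gamma)$, and $w$ is orthogonal to $1$ and $y$.

Since $\beta g\Gamma'd=-sv$, equation (5) gives

$$
T(H)-H=(-sv-d)e_w'=-(1+rs)\,e_2e_w'.
$$

The first residual is zero. The second is a multiple of $w$, which is orthogonal to $S_2$. So $H$ is an RPE.

*Step 3: error and loss.* By the same orthogonality, and since $Ew^2=1$,

$$
\eta(H)^2=\min_{z\in\mathbb R}|(z,1)'|^2_{\Lambda^{-1}}=1,
$$

with the minimum at $z=r$. By (7),

$$
(1-\beta)L(H)=\beta^2g^2d'\Sigma^{-1}d=g(\beta g^2q-s^2)>(1-\beta)K.
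$$

*Step 4: E-stability.* Perturb $H$ in a direction $X\in\mathcal V$. The row of $G$ belonging to $w$ does not change, so $D$ annihilates the derivative of $G$. By (5), the derivatives of $F$ and $T$ are $\beta\Sigma^{-1}XG$ and $\beta\Gamma'XG$. Writing (6) as $\Pi_{M(H)}(T(H)-H)$, its Jacobian is

$$
X\mapsto\Pi_M(\beta\Gamma'XG)-X+\mathcal E(X).
$$

Here $\mathcal E(X)$ has zero first row. Its second row is $-(1+rs)$ times the derivative of the regression of $w$ on $(1,y)$.

That derivative is a linear function of the derivative of

$$
\operatorname{Cov}(y,w)=g(I-gG_{yy})^{-1}G_{yw}.
$$

At the RPE, $G_{yw}=0$ and its derivative is $-\beta g\Sigma^{-1}Xe_w$. Thus $\mathcal E(X)$ depends only on $X_{1w}$, and it has no entry in the $w$ column. The Jacobian is therefore block triangular, and $\mathcal E$ does not affect its eigenvalues.

The map $X\mapsto\Pi_M(\beta\Gamma'XG)$ acts as $\beta\Gamma'$ on the constant column and as $X_y\mapsto\beta\Gamma'X_y\Gamma$ on the stock columns. Both maps are stable. It multiplies $X_{1w}$ by

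$$
\beta g\Gamma_{11}=\frac{s^2+rs}{1+2rs+s^2}\in[0,1).
$$

So $H$ is E-stable.

If $r=0$ we may take $s=0$. Steps 2–4 then remain valid with $w$ deleted from $S_1$ as well. ∎

**Details for Remarks 1 and 2.** The beliefs $H^*+(r,1)'e_w'$ lie in $\mathcal V$ and are admissible. Their forecast error is $e=gw\,(r,1)'$, so (4) and (7) bound their loss by $\beta/(1-\beta)$.

For Remark 2, take $r=s=0$ with common regressors. Then $\Gamma=0$, $b=g^2e_2$ and $L(H)=\beta g^3/(1-\beta)$. Under the optimal rule, $y_{2,t+1}=g^2w_t+\sigma\varepsilon^y_{2,t+1}$. The squared specification error under that rule is the residual variance of $w$ given $y_2$, namely $1-g^6/(g^4+\sigma^2)$. This tends to zero as $g\to1$ and $\sigma\to0$, while the loss tends to $\beta/(1-\beta)$. ∎

**Proof of Theorem 3.** Since $T(H^*)=H^*\in\mathcal V$, changes in $M$ have no first-order effect on (6) at $H^*$. By (5), the Jacobian is $\mathcal J-I$, where

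$$
\mathcal JX=\Pi_{M(H^*)}\big(\beta\Gamma'XG(H^*)\big).
$$

For part 1, (10), stationarity and Lemma 2 give $\|\mathcal J\|\le\sqrt{\beta/(1-r^2)}<1$. Hence $H^*$ is E-stable. At any RPE we have $\eta=0$, so (11) forces $s=0$ and then $D=0$.

For part 2, the inequality $\beta+r^2>1$ allows us to choose $a>0$ and $g\in(0,1)$ with

$$
\beta a^2(1-r^2)<1,\qquad \mu:=\beta ga>1.
$$

Put $z=(1,-r)'$ and

$$
\Gamma=a\,zv'=a\begin{pmatrix}1&r\\ -r&-r^2\end{pmatrix}.
$$

Its eigenvalues are $0$ and $a(1-r^2)<1/(\beta a)<1$. Since $z'\Lambda z=1-r^2$,

$$
\beta\Gamma\Lambda^{-1}\Gamma'=\beta a^2zz'\preceq\beta a^2(1-r^2)\Lambda^{-1}\prec\Lambda^{-1}.
$$

Thus (12) holds when $\Sigma$ is a large multiple of $I$. Apply Lemma 3 with $h=e_1$, $b=0$ and $\sigma=1$.

Then $H^*=(0,e_1,\Lambda)\in\mathcal V$ and $G(H^*)=A=\operatorname{diag}(1,g,\Gamma)$. Because $w$ is orthogonal to $S_2$,

$$
\mathcal J(e_1e_w')=\Pi_{M(H^*)}(\mu\,ve_w')=\mu\,e_1e_w'.
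$$

So $\mu-1>0$ is an eigenvalue of the Jacobian. We also record that

$$
(\mathcal JX)_{1w}=\mu X_{1w}\quad\text{for every }X\in\mathcal V, \tag{13}
$$

since the first row is unrestricted and $X_{2w}=0$. ∎

**Proof of Theorem 4.** We use the following special case of Theorem 2.2.4 of Raimond and Tarrès (2023), which builds on Pemantle (1990) and Brandière and Duflo (1996).

> Let $Z_{j+1}=Z_j+c_{j+1}\big(f(Z_j)+\xi_{j+1}+\rho_{j+1}\big)$, with all sequences adapted. Let $c_j>0$ be deterministic with $\sum c_j=\infty$ and $\sum c_j^2<\infty$, and let $E_j\xi_{j+1}=0$ and $E_j|\xi_{j+1}|^2<\infty$. Suppose $f$ is $C^2$ near a zero $Z^*$ at which its Jacobian has an eigenvalue with positive real part. Let $\xi^+$ be the spectral projection of $\xi$ associated with all such eigenvalues. Suppose that, on an event $\mathcal A$, the sequences $|\xi_j|$ and $E_j|\xi_{j+1}|^4$ are bounded, $\liminf E_j|\xi^+_{j+1}|^2>0$, and $\sum|\rho_j|^2<\infty$. Then $\Pr(\mathcal A\cap\{Z_j\to Z^*\})=0$.

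Let $\mathcal A=\{\theta_t\to\theta^*\}$. On $\mathcal A$, the nonconstant block of the closed-loop matrix converges to a stable matrix, so $x_t$ is bounded. The updates in (9) are then $O(\gamma_t)$, and any projection facility acts only finitely often. Order estimates in Steps 1–3 hold on $\mathcal A$, with constants that may depend on the path. They are uniform over the possible values of the next two shocks, because the shocks are bounded.

*Step 1: standard form.* For $\theta=(\mathcal R,H,\tilde A)$ define

$$
\mathcal H(\theta,Z)=\Big(Z-\mathcal R,\ \ \Phi_{\mathcal R}\big((T(H,\tilde A)-H)Z\big),\ \ (A-\tilde A)Z\mathcal R^{-1}\Big).
$$

Then (9) reads

$$
\theta_{t+1}=\theta_t+\gamma_t\big(\mathcal H(\theta_t,x_tx_t')+\zeta_{t+1}\big)+O(\gamma_t^2),\qquad \zeta_{t+1}=\big(0,0,C\varepsilon_{t+1}x_t'\mathcal R_t^{-1}\big).
$$

Let $M(\theta)$ be the stationary second-moment matrix when $\theta$ is held fixed, and put $f(\theta)=\mathcal H(\theta,M(\theta))$. We remove the state dependence by the Poisson-equation method of Benveniste, Métivier and Priouret (1990). With expectations taken for fixed $\theta$, put

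$$
\nu(\theta,x)=\sum_{j\ge0}\Big(E\big[\mathcal H(\theta,x_jx_j')\mid x_0=x\big]-f(\theta)\Big).
$$

On a small compact neighborhood of $\theta^*$, this series and its derivatives converge geometrically. Its sum is a polynomial of degree at most two in $x$, with coefficients smooth in $\theta$. Moreover,

$$
\mathcal H(\theta_t,x_tx_t')-f(\theta_t)=\nu(\theta_t,x_t)-E_t\nu(\theta_t,x_{t+1}).
$$

Define

$$
\tilde\theta_t=\theta_t+\gamma_t\nu(\theta_t,x_t),\qquad \xi_{t+1}=\zeta_{t+1}+\nu(\theta_t,x_{t+1})-E_t\nu(\theta_t,x_{t+1}).
$$

Set $f$ and $\nu$ to zero outside the neighborhood, and set $\xi_{t+1}=0$ when $\theta_t$ is outside it. Then $E_t\xi_{t+1}=0$. Since $\gamma_t-\gamma_{t+1}=O(\gamma_t^2)$,

$$
\tilde\theta_{t+1}=\tilde\theta_t+\gamma_t\big(f(\tilde\theta_t)+\xi_{t+1}\big)+O(\gamma_t^2). \tag{14}
$$

*Step 2: the unstable direction.* Let $X$ and $Y$ be perturbations of $H$ and $\tilde A$ at $\theta^*$. Lemma 1, with $e=H^*Yx$, shows that the derivative of $T$ in the direction $Y$ is

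$$
\mathcal BY=\beta\Gamma'H^*Y+\beta Y_{22}'H^*A.
$$

The last two components of the Jacobian of $f$ are $(\mathcal J-I)X+\Pi_{M(H^*)}\mathcal BY$ and $-Y$. Neither involves the perturbation of $\mathcal R$. By (13), the linear functional

$$
\psi=X_{1w}+\mu^{-1}(\mathcal BY)_{1w}
$$

is a left eigenvector with eigenvalue $\mu-1>0$. Therefore $|\xi^+|$ is at least a fixed positive multiple of $|\psi(\xi)|$.

*Step 3: excitation.* The last two components of $\mathcal H(\theta^*,\cdot)$ vanish identically, and so do those of $\nu(\theta^*,\cdot)$. Hence

$$
\psi(\xi_{t+1})=\mu^{-1}(\mathcal BY)_{1w}+o(1),\qquad Y=C\varepsilon_{t+1}x_t'M(H^*)^{-1}.
$$

Here $Ye_w=w_tC\varepsilon_{t+1}$, and $Y_{22}$ involves only $\varepsilon^y_{t+1}$. Since $e_1'\Gamma'h=a$, the coefficient of $\varepsilon^w_{t+1}$ in the leading term is $\sqrt{1-g^2}\,w_t/g$. The shocks are uncorrelated, so

$$
E_t\psi(\xi_{t+1})^2\ge(1-g^2)w_t^2/g^2-o(1).
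$$

Because $w_t$ can be near zero, we take two periods at a time. Since $E_tw_{t+1}^2\ge1-g^2$,

$$
\liminf E_t\psi(\xi_{t+1}+\xi_{t+2})^2\ge(1-g^2)^2/g^2>0.
$$

Apply the quoted theorem to $Z_j=\tilde\theta_{2j}$, with steps $2\gamma_{2j}$ and noise $(\xi_{2j+1}+\xi_{2j+2})/2$. On $\mathcal A$, the noise and its conditional fourth moments are bounded. By (14), the remainder is $O(\gamma_{2j})$ and hence square summable. Since $Z_j\to\theta^*$ on $\mathcal A$, we obtain $\Pr(\mathcal A)=0$. This proves part 1.

*Step 4: the decision rule.* Suppose there is no projection facility. We show that $F_t=F(H_t,A_t)\to F^*$ implies $\theta_t\to\theta^*$, up to a null set.

On that event, $x_t-x_t^*\to0$, where $x_t^*$ is the bounded optimal process driven by the same shocks. The series

$$
\sum\gamma_t\varepsilon_{t+1}x_t^{*\prime}\qquad\text{and}\qquad\sum\gamma_t\big(x_t^*x_t^{*\prime}-M(H^*)\big)
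$$

converge almost surely. The first is an $L^2$-bounded martingale. The second reduces to one by the Poisson equation and summation by parts.

Now consider an average $m_{t+1}=(1-\gamma_t)m_t+\gamma_tz_t$. It tends to zero if $z_t\to0$. By Kronecker's lemma, it also tends to zero if $\sum\gamma_tz_t$ converges. Hence $\mathcal R_t\to M(H^*)$. By (9), $(A_t-A)\mathcal R_t$ is such an average of $C\varepsilon_{t+1}x_t'$, so $A_t\to A$.

Since $B_2=I$, eliminating $p$ from (2) gives

$$
T(H_t,A_t)=(R-WF_t)_2+(A_t)_{22}'(QF_t-W')\to H^*.
$$

Finally, row $i$ of $(H_t-H^*)\mathcal R_t$, restricted to $S_i$, is such an average of $(\lambda_t-H^*x_t)_i\,x_{t,S_i}'$, which tends to zero. Thus $H_t\to H^*$, and part 2 follows from part 1. ∎

**Proof of Theorem 5.** Assume condition 2. If the specification is correct and $\Lambda_{ij}\ne0$ with $i\neq j$, then $i$ and $j$ are linked, because $\Lambda$ is symmetric. So $\Lambda$ is block diagonal across groups, $r=0$, and part 1 of Theorem 3 applies.

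Conversely, suppose $i$ and $j$ are linked and $x_l\in S_i\setminus S_j$. The variable $x_l$ is not the constant, $y_i$ or $y_j$. Choose $r<1$ with $\beta+r^2>1$. On stocks $(i,j)$, use the blocks $\Lambda$ and $\Gamma$ from part 2 of Theorem 3. On the other stocks, use $I$ and $gI$. Apply Lemma 3 with $h=b=0$ and large $\Sigma$.

The specification is correct for this problem. Under the optimal rule, $x_l$ has autoregressive root $g$ and is orthogonal to all other states. As before, the matrix whose only nonzero entry is $(i,l)$ is an eigenvector of $\mathcal J$ with eigenvalue $\beta ga>1$. ∎

**Proof of Theorem 6.** Fix $g\in(0,1)$ and $0<\sigma\le2\beta g^2/9$. Let $w_1,w_2$ be independent Gaussian AR(1) processes with root $g$, mean zero and unit variance, and put $m=w_1+w_2$. With an independent standard Gaussian shock $\varepsilon^y$, let

$$
y_{t+1}=m_t+u_t+\sigma\varepsilon^y_{t+1},\qquad c=y^2+4w_1^2+4w_2^2+2u^2-\beta(m+u)^2.
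$$

The Cauchy–Schwarz inequality gives $(m+u)^2\le4w_1^2+4w_2^2+2u^2$, so $c$ is positive definite in $(w,y,u)$. As in Lemma 3, the problem is regular. It has $F^*=0$ and $\Sigma=2$, and its minimized cost is

$$
y^2+\frac{4(w_1^2+w_2^2)}{1-\beta g^2}+\text{constant}.
$$

Let the agent fit $q_0+q_1w_1^2+q_2w_2^2+(1+\delta)y^2$, and consider $\delta>0$. She minimizes $2u^2+\beta\delta(m+u)^2$. This gives $m+u=sm$, where $s=2/(2+\beta\delta)$, and the minimum is $\beta\delta sm^2$. Her recorded value is therefore

$$
y^2+2\beta\delta s\,w_1w_2+\text{a linear combination of }1,\ w_1^2,\ w_2^2.
$$

Under her rule, $\operatorname{Var}y=2s^2+\sigma^2$ and $\operatorname{Cov}(y,w_i)=gs$. By the formulas for Gaussian fourth moments, the residual of $y^2$ on $(1,w_1^2,w_2^2)$ has variance $2(2s^2+\sigma^2)^2-4g^4s^4$. Its covariance with $w_1w_2$ is $2g^2s^2$. Hence

$$
\frac{d\delta}{d\tau}=\delta\big(\chi(s)-1\big),\qquad \chi(s)=\frac{2\beta g^2}{(4-2g^4)s+4\sigma^2/s+\sigma^4/s^3}.
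$$

The denominator has negative derivative on $(0,\sigma]$. It diverges at zero and is less than $9\sigma\le2\beta g^2$ at $s=\sigma$. So there is $s_0\in(0,\sigma)$ with $\chi(s_0)=1$ and $\chi'(s_0)>0$. Since $ds/d\delta<0$, the corresponding $\delta_0>0$ is a rest point with negative derivative.

The remaining equations are triangular. Given $\delta$, each of $q_1$ and $q_2$ obeys a linear equation with slope $\beta g^2-1$. Given these, $q_0$ obeys a linear equation with slope $\beta-1$. We thus have an E-stable RPE. By (7), its loss is $4(1-s_0)^2/(1-\beta)$, which exceeds $2/(1-\beta)$ because $s_0<2/9$. ∎
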